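\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ul}{\underline{l}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{assj}{Assumption}
\newtheorem{lemj}{Lemma}
\newtheorem{thmj}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{remj}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}
\title{A Short Proof of Exponential Nash Equilibrium Seeking Over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: Tang, Yi, Zhang, and Liu proved that consensus-based gradient play, combined with an online estimate of the left null vector of the Laplacian, finds the Nash equilibrium of a strongly monotone game exponentially fast over any strongly connected digraph. We give a short proof of this theorem. Strong monotonicity is applied at the decisions actually played, rather than at the average of the players' estimates. This leaves a single error term, which one triangle inequality controls. The argument also lowers the required gain, and an example shows that for balanced graphs the new bound is optimal within a factor of two.

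\section{Introduction}

In many networked games, a player's cost depends on decisions that the player cannot observe. A standard remedy is to let each player keep an estimate of the whole decision profile, average it with its neighbors' estimates, and move its own decision against the gradient evaluated at this estimate. The resulting dynamics need not be monotone even when the game is strongly monotone, and this is the main obstacle to proving convergence.

For undirected graphs, Gadjov and Pavel \cite{gadjov} proved exponential convergence when the algebraic connectivity exceeds $l^2/\ul+l$, where $l$ and $\ul$ are the Lipschitz and monotonicity constants of the game. Tang, Yi, Zhang, and Liu \cite{tang} extended this to all strongly connected digraphs by means of a proportional gain $\alpha$ and an estimator that rebalances the graph. Their main theorem \cite[Theorem 2]{tang} requires
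\begin{align}\label{eq:old}
\alpha\lambda_2'>l^2/\ul+l,
\end{align}
where $\lambda_2'$ is the algebraic connectivity of the rebalanced graph. Bianchi and Grammatico \cite{bianchi} treated a discrete-time counterpart. The inequality behind such results is known as restricted strong monotonicity \cite{sale,tsn}, and it remains a basic tool \cite{meng,li}. The analyses in \cite{tang,bianchi,tsn,tn} apply the monotonicity of the game at the \emph{average} of the estimates. The usual calculation then splits both the decision error and the gradient around this average, which produces one useful term and three error terms.

We apply monotonicity at the \emph{actual} decisions instead. This viewpoint appears in the work of Ye and Hu \cite{ye} on a different algorithm, which has a leader-following observer and a sufficiently slow gradient step. What makes it work here, with no loss in the gain, is the following observation: the gradients that the players use differ from the true ones by at most $2l$ times the distance of their estimates from consensus, whatever the number of players. Only this one error term has to be estimated. We thereby obtain both theorems of \cite{tang}, with \eqref{eq:old} weakened to $\alpha\lambda_2'>l^2/\ul$. We are not aware of an earlier proof along these lines or of an earlier appearance of this threshold for these algorithms. No consensus theorem or perturbation theorem is invoked.

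Sections \ref{sec:pre} and \ref{sec:form} fix the notation and the setting. Section \ref{sec:main} contains the proof, Section \ref{sec:ex} tests the gain bound on an example, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Convex analysis}

Vectors and matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and its norm $\|\cdot\|$, so that $\|XY\|\le\|X\|\|Y\|$. We write $\one$ for the all-one vector in $\R^N$ and $\diag(v)$ for the diagonal matrix with diagonal $v$. A map $\Phi$ is $\omega$-strongly monotone if $\langle x-y,\Phi(x)-\Phi(y)\rangle\ge\omega\|x-y\|^2$ for all $x,y$, and $\vartheta$-Lipschitz if $\|\Phi(x)-\Phi(y)\|\le\vartheta\|x-y\|$ for all $x,y$. If $\Phi\colon\R^N\to\R^N$ has both properties with $\omega>0$, then $\omega\le\vartheta$, and $\Phi$ has exactly one zero because $x\mapsto x-\omega\vartheta^{-2}\Phi(x)$ is a contraction.

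\subsection{Graph theory}

Consider a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$, where $a_{ii}=0$ and $a_{ij}>0$ means that node $i$ hears node $j$. Its Laplacian is given by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$, so $L\one=0$. The digraph is strongly connected if each node can be reached from every other along directed edges, and weight-balanced if $\one^\top L=0$. The distance of $X\in\R^{N\times m}$ from consensus is
\begin{align*}
d(X)=\min_{y\in\R^m}\|X-\one y^\top\|.
\end{align*}

Let $B$ be the Laplacian of a strongly connected, weight-balanced digraph with weights $b_{ij}$. Then $v^\top Bv=\frac12\sum_{i,j}b_{ij}(v_i-v_j)^2$, so $\Sym(B)=(B+B^\top)/2$ is positive semidefinite with kernel $\R\one$. If $\lambda_2(B)$ denotes the least positive eigenvalue of $\Sym(B)$, we obtain, column by column,
\begin{align}\label{eq:gap}
\langle X,BX\rangle\ge\lambda_2(B)\,d(X)^2.
\end{align}

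By the Perron--Frobenius theorem \cite{berman}, the Laplacian $L$ of any strongly connected digraph admits a unique vector $\xi$ with $\xi^\top L=0$ and $\xi^\top\one=1$, and all entries of $\xi$ are positive. Put $\Lambda=\diag(\xi)$. Then $\Lambda L$ is the Laplacian for the weights $\xi_ia_{ij}$, which are balanced since $\one^\top\Lambda L=0$. As in \cite{tang}, we set $\lambda_2'=\lambda_2(\Lambda L)$.

\section{Problem formulation}\label{sec:form}

Each player $i\in\{1,\dots,N\}$ chooses $z_i\in\R$ and pays $J_i(z_i,z_{-i})$, where $z_{-i}$ lists the other players' decisions.

\begin{defn}
A profile $z^*\in\R^N$ is a Nash equilibrium if $z_i^*$ minimizes $J_i(\cdot,z_{-i}^*)$ for every $i$.
\end{defn}

Player $i$ holds an estimate ${\bf z}^i\in\R^N$ of the profile, whose $i$th entry is its own decision $z_i$. Following \cite{tsn}, we take these estimates as the rows of a matrix $Z\in\R^{N\times N}$. Thus \emph{the actual profile $z$ is the diagonal of $Z$}. With $\nabla_i=\partial/\partial z_i$, the pseudogradient and the extended pseudogradient are the column vectors
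\begin{align*}
F(z)&=\col(\nabla_1J_1(z),\dots,\nabla_NJ_N(z)),\\
{\bm F}(Z)&=\col(\nabla_1J_1({\bf z}^1),\dots,\nabla_NJ_N({\bf z}^N)).
\end{align*}
They are related by ${\bm F}(\one y^\top)=F(y)$ for all $y\in\R^N$. The players communicate over a digraph $\mathcal G$ with weights $a_{ij}$ and Laplacian $L$.

\begin{assj}\label{ass:convex}
Each $J_i$ is differentiable and convex in $z_i$.
\end{assj}
\begin{assj}\label{ass:mono}
$F$ is $\ul$-strongly monotone and $\overline l$-Lipschitz, where $\ul>0$.
\end{assj}
\begin{assj}\label{ass:lip}
${\bm F}$ is $l_F$-Lipschitz.
\end{assj}
\begin{assj}\label{ass:graph}
$\mathcal G$ is strongly connected.
\end{assj}

These are the hypotheses of \cite{tang}, except that the first is weaker. Put $l=\max\{\overline l,l_F\}$. By Assumption \ref{ass:convex} the Nash equilibria are the zeros of $F$, and by Assumption \ref{ass:mono} there is exactly one, $z^*$. Our goal is to show that the error
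\begin{align*}
E=Z-\one(z^*)^\top,
\end{align*}
whose rows are the vectors ${\bf z}^i-z^*$, decays exponentially under the algorithms of \cite{tang}. Note that $d(E)=d(Z)$ and that $BE=BZ$ for every Laplacian $B$.

\section{Main result}\label{sec:main}

One inequality serves for both the balanced and the unbalanced case.

\subsection{Weight-balanced graph}

For a balanced graph, the algorithm of \cite{tang} is
\begin{align}\label{sys:balanced}
\dot{\bf z}^i=-\alpha\sum\nolimits_ja_{ij}({\bf z}^i-{\bf z}^j)-e_i\nabla_iJ_i({\bf z}^i),
\end{align}
where $e_i$ is the $i$th coordinate vector. In matrix form, $\dot Z=-\alpha LZ-\diag({\bm F}(Z))$.

\begin{lemj}\label{lem:key}
Suppose Assumptions \ref{ass:convex}--\ref{ass:lip} hold. Let $B$ be the Laplacian of a strongly connected, weight-balanced digraph, and let $\alpha\lambda_2(B)>l^2/\ul$. Then there is $\nu>0$ such that, for every $Z\in\R^{N\times N}$,
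\begin{align}\label{eq:key}
\langle E,\,\alpha BZ+\diag({\bm F}(Z))\rangle\ge\nu\|E\|^2.
\end{align}
\end{lemj}
\pb Write $r=\|z-z^*\|$ and $d=d(Z)$, and choose $y$ with $\|Z-\one y^\top\|=d$. The diagonal of $Z-\one y^\top$ is $z-y$, so $\|z-y\|\le d$. Hence ${\bm F}(Z)$ and $F(z)$ both lie within $ld$ of ${\bm F}(\one y^\top)=F(y)$, and
\begin{align}\label{eq:error}
\|{\bm F}(Z)-F(z)\|\le2ld.
\end{align}
Strong monotonicity and $F(z^*)=0$ give $\langle z-z^*,F(z)\rangle\ge\ul r^2$. By \eqref{eq:gap} and \eqref{eq:error}, the left side of \eqref{eq:key} is therefore
\begin{align*}
\alpha\langle E,BE\rangle+\langle z-z^*,{\bm F}(Z)\rangle\ge\alpha\lambda_2(B)\,d^2+\ul r^2-2ldr.
\end{align*}
Since $\alpha\lambda_2(B)\,\ul>l^2$, this quadratic form is at least $c(d+r)^2$ for a constant $c>0$. Finally,
\begin{align*}
\|E\|\le d+\sqrt N\,\|y-z^*\|\le(1+\sqrt N)(d+r),
\end{align*}
so we may take $\nu=c/(1+\sqrt N)^2$.
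\pe

\begin{thmj}\label{thm:balanced}
Suppose Assumptions \ref{ass:convex}--\ref{ass:graph} hold, $\mathcal G$ is weight-balanced, and $\alpha\lambda_2(L)>l^2/\ul$. Then there is $\nu>0$ such that every solution of \eqref{sys:balanced} satisfies $\|E(t)\|\le e^{-\nu t}\|E(0)\|$ for all $t\ge0$.
\end{thmj}
\pb Solutions exist for all time because the vector field is globally Lipschitz. Lemma \ref{lem:key} with $B=L$ says that $\frac{\rm d}{{\rm d}t}\|E\|^2\le-2\nu\|E\|^2$.
\pe

\begin{remj}
The simplification comes from \eqref{eq:error}. The usual proof splits both factors of $\langle z-z^*,{\bm F}(Z)\rangle$, at $y$ and at $F(y)$ respectively, and estimates four products. One of them, $\langle z-y,{\bm F}(Z)-F(y)\rangle$, costs $ld^2$ and causes the summand $l$ in \eqref{eq:old}. That product never arises above. Note that applying Assumption \ref{ass:lip} directly to $Z$ and $\one z^\top$ would not give \eqref{eq:error}: for $Z=I$, their distance is $\sqrt N\,d(Z)$.
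\end{remj}

\subsection{Weight-unbalanced graph}

For a general strongly connected digraph, player $i$ multiplies its consensus term by an estimate of $\xi_i$, namely the $i$th entry $\xi_i^i$ of an auxiliary vector ${\bm\xi}^i\in\R^N$. The algorithm of \cite{tang} is
\begin{align}\label{sys:general}
\begin{split}
\dot{\bf z}^i&=-\alpha\xi_i^i\sum\nolimits_ja_{ij}({\bf z}^i-{\bf z}^j)-e_i\nabla_iJ_i({\bf z}^i),\\
\dot{\bm\xi}^i&=-\sum\nolimits_ja_{ij}({\bm\xi}^i-{\bm\xi}^j),\qquad{\bm\xi}^i(0)=e_i.
\end{split}
\end{align}
Put $\hat\Lambda(t)=\diag(\xi_1^1(t),\dots,\xi_N^N(t))$. The convergence of this estimator is a second consequence of \eqref{eq:gap}. The argument is the classical decay of variance for Markov chains; see, for example, \cite{fill}.

\begin{lemj}\label{lem:est}
Under Assumption \ref{ass:graph}, $\hat\Lambda(t)$ converges exponentially to $\Lambda$.
\end{lemj}
\pb Fix $i$ and let $v=\col(\xi_i^1,\dots,\xi_i^N)-\xi_i\one$. Then $\dot v=-Lv$ and $v(0)=e_i-\xi_i\one$, so $\xi^\top v=0$ at all times. Since $\xi_j\le1$, every $y\in\R$ satisfies
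\begin{align*}
\|v-y\one\|^2\ge\sum\nolimits_j\xi_j(v_j-y)^2=v^\top\Lambda v+y^2.
\end{align*}
Thus $d(v)^2\ge v^\top\Lambda v$, and \eqref{eq:gap} gives
$\frac{\rm d}{{\rm d}t}v^\top\Lambda v=-2v^\top\Lambda Lv\le-2\lambda_2'\,v^\top\Lambda v$.
As $\xi_i>0$, the entry $v_i=\xi_i^i-\xi_i$ decays exponentially.
\pe

\begin{thmj}\label{thm:general}
Suppose Assumptions \ref{ass:convex}--\ref{ass:graph} hold and $\alpha\lambda_2'>l^2/\ul$. Then there are $C,\nu>0$ such that, for every $Z(0)$, the solution of \eqref{sys:general} satisfies
\begin{align*}
\|E(t)\|\le Ce^{-\nu t}\|E(0)\|,\qquad t\ge0.
\end{align*}
In particular, each ${\bf z}^i(t)$ tends to $z^*$ exponentially fast.
\end{thmj}
\pb Since $LZ=LE$, the first line of \eqref{sys:general} reads
\begin{align*}
\dot E=-\bigl[\alpha\Lambda LZ+\diag({\bm F}(Z))\bigr]+\alpha(\Lambda-\hat\Lambda(t))LE.
\end{align*}
The right side is continuous in $t$ and globally Lipschitz in $Z$, uniformly in $t\ge0$, so solutions exist for all $t\ge0$. Put $\varepsilon(t)=\alpha\|(\Lambda-\hat\Lambda(t))L\|$. Lemma \ref{lem:key} with $B=\Lambda L$ gives
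\begin{align*}
\tfrac{\rm d}{{\rm d}t}\|E\|^2\le2(\varepsilon(t)-\nu)\|E\|^2.
\end{align*}
Integrating yields the claim with $C=\exp\int_0^\infty\varepsilon(t)\,{\rm d}t$. This constant does not depend on $Z(0)$, and it is finite by Lemma \ref{lem:est}.
\pe

\begin{remj}
Theorems \ref{thm:balanced} and \ref{thm:general} contain Theorems 1 and 2 of \cite{tang}: the algorithms are the same, and every gain allowed there is allowed here. Besides the four-term expansion, the proof in \cite{tang} uses a classification of the equilibria, an orthogonal change of coordinates, positivity of $e^{-Lt}$, cited consensus theorems, and a cited result on vanishing perturbations. None of these is needed above.
\end{remj}

\section{Example}\label{sec:ex}

The following example, which plays no part in the proof, shows that the short argument loses little. Take two players with $a_{12}=a_{21}=1$ and
\begin{align*}
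J_1=\tfrac12z_1^2-sz_1z_2,\qquad J_2=\tfrac12z_2^2+sz_1z_2.
\end{align*}
Here $z^*=0$, $\ul=1$, $l^2=1+s^2$, and $\lambda_2(L)=2$. In the complex variables $u=Z_{11}+{\rm i}Z_{22}$ and $w=Z_{21}+{\rm i}Z_{12}$, algorithm \eqref{sys:balanced} becomes
\begin{align*}
\dot u=-\alpha(u-w)-u-{\rm i}sw,\qquad\dot w=\alpha(u-w).
\end{align*}
Eliminating $u$ gives $\ddot w+(2\alpha+1)\dot w+\alpha(1+{\rm i}s)w=0$. Given $\alpha>0$, choose $s=(2\alpha+1)/\sqrt\alpha$. Then $w(t)=e^{-{\rm i}\sqrt\alpha\,t}$ is a solution, so the algorithm fails to converge. For these parameters,
\begin{align*}
\frac{\alpha\lambda_2(L)}{l^2/\ul}=\frac{2\alpha^2}{4\alpha^2+5\alpha+1}\longrightarrow\frac12\qquad\text{as }\alpha\to\infty.
\end{align*}
Hence the threshold $l^2/\ul$ in Theorem \ref{thm:balanced} cannot be replaced by $\kappa l^2/\ul$ for any $\kappa<1/2$.

\section{Conclusion}\label{sec:con}

Exponential convergence over strongly connected digraphs follows from two inequalities, the spectral gap bound \eqref{eq:gap} and the gradient error bound \eqref{eq:error}. Working at the actual decisions shortens the proof and removes the summand $l$ from the gain condition. The best universal coefficient of $l^2/\ul$ in Theorem \ref{thm:balanced} lies between $1/2$ and $1$, and we have not determined it.

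\end{document}
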